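\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\PX}{\mathcal{P}(X)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DG}{D_\alpha^{\Gamma}}
\newcommand{\DD}{D_\alpha^{\Phi,\Gamma}}

\title{Two-sided duality and sharp stability for function-space regularized R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function-space regularized R\'enyi divergence is the infimal convolution of a R\'enyi divergence, in its second argument, with an integral probability metric (IPM). The duality theorem of Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet writes it as a supremum over test functions and shows that it is lower semicontinuous. We strengthen that theorem in two ways. We extend the duality to convolution in both arguments, including the orders $\alpha>1$ for which the problem is not convex. We also make the theorem quantitative: the supremum can be confined to test functions with a controlled negative moment, and this yields a H\"older estimate in the first argument with the optimal exponent $\alpha/(\alpha+1)$. We then determine how accurately the dual formula can be evaluated from $n$ samples. If the test functions have metric entropy $O(u^{-p})$, the error is $O(n^{-1/\max\{2,\,p+1/\alpha\}})$, and under this hypothesis no estimator has a better rate. For Wasserstein regularization in dimension $d$, the empirical divergence has effective dimension exactly $d+1/\alpha$ once the Lipschitz constant exceeds an explicit threshold. Below the threshold, or with both arguments regularized, the IPM rate is recovered.
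\end{abstract}

\section{Introduction}
Variational formulas turn the estimation of a divergence into an optimization over test functions. For the R\'enyi divergence $D_\alpha$ \cite{vEH} the resulting estimators are often unstable. To remedy this, Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet \cite{BPDKR} introduced the divergences
\begin{equation}\label{eq:def}
\DG(P\|Q)\coloneqq\inf_{\eta}\{D_\alpha(P\|\eta)+W^\Gamma(Q,\eta)\},\qquad
W^\Gamma(Q,\eta)\coloneqq\sup_{g\in\Gamma}\{Qg-\eta g\}.
\end{equation}
Here $\eta$ runs over probability measures and $Qg=\int g\,dQ$. Their main theorem \cite[Theorem 3.4]{BPDKR} gives a dual formula for \eqref{eq:def}, along with lower semicontinuity and other qualitative properties. Their estimator is obtained by inserting empirical measures into the dual formula.

The theorem leaves two questions about the first argument $P$. One is whether $P$ can be regularized too; this is avoided in \cite[Remark 3.2]{BPDKR} because $D_\alpha$ is not convex in $P$ when $\alpha>1$. The other is how stable \eqref{eq:def} is when $P$ is not regularized. The dual formula integrates $|g|^{1-1/\alpha}$ against $P$. This power is not Lipschitz at zero, and for $\alpha<1$ it is unbounded there. Lower semicontinuity alone does not even give consistency of the estimator.

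We answer both questions. Our results are the following.
\begin{itemize}
\item We prove an exact dual formula for the infimal convolution in both arguments, with arbitrary admissible function spaces (Theorem \ref{thm:main}). For $\alpha>1$ the loss of convexity is absorbed by one scalar minimization, and an example shows that a pure supremum formula is impossible.
\item Under the hypotheses of \cite{BPDKR}, we prove an explicit H\"older estimate in $P$ with exponent $\alpha/(\alpha+1)$, and we show that this exponent is optimal. We also characterize the $\Gamma$ for which $\DG$ is finite and weakly continuous (Theorem \ref{thm:main}).
\item For every $\Gamma$ with entropy exponent $p$, we bound the error of the empirical dual formula by $Cn^{-1/\max\{2,p+1/\alpha\}}$, uniformly in $P$ and $Q$ (Theorem \ref{thm:upper}). There is no logarithmic loss, even when $p+1/\alpha=2$.
\item We prove that this rate is minimax optimal under the entropy hypothesis. For Lipschitz test functions on a $p$-dimensional space of diameter greater than one, it is the exact rate of the empirical estimator and is minimax up to a logarithmic factor (Theorem \ref{thm:lower}).
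\end{itemize}

{\bf Related work.}
Infimal convolutions of KL and $f$-divergences with IPMs and transport costs are studied in \cite{DM,fGamma,Terjek,SNRS,Prox}. These divergences are jointly convex, so the first question does not arise for them. Smoothing the first argument of $D_\alpha$ over an $\infty$-Wasserstein ball gives the shifted R\'enyi divergence of \cite{FMTT}.

The closest statistical results are those of Chen, Katsoulakis, Rey-Bellet and Zhu \cite{CKRZ}. They obtain Wasserstein rates for Lipschitz-regularized power divergences of order greater than one, whose conjugate function is Lipschitz on bounded sets. Unbounded domains are treated in \cite{CGKRZ}, Rademacher bounds for $(f,\Gamma)$-GANs in \cite{Birrell}, and smoothed and neural estimators of the classical $D_\alpha$ in \cite{SK}. We know of no earlier rate for \eqref{eq:def}, and our lower bounds show that the Wasserstein rate does not carry over to it. A similar shift of exponent, from $p$ to $p+1$, was found by Bilodeau, Foster and Roy \cite{BFR} for regret under logarithmic loss.

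Our proofs borrow several known techniques. The upper bound uses the midpoint device from the theory of maximum likelihood \cite{vdG} and an empirical process with a negative offset \cite{LRS}. The lower bounds use moment matching for Poisson mixtures \cite{WY} and Wyner's random covering argument \cite{Wyner}. The bound with a logarithm is an analogue of the Wasserstein lower bound of Niles-Weed and Rigollet \cite{NWR}.

\section{Calibrated variational representations of the $\Gamma$-R\'enyi divergences}
Throughout, $(X,\rho)$ is a compact metric space, $\PX$ carries the weak topology, $\alpha\in(0,1)\cup(1,\infty)$, and $\beta=1-1/\alpha$. We use the normalization $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP)^\alpha(dQ)^{1-\alpha}$, with value $\infty$ if $\alpha>1$ and $P\not\ll Q$. The divergence $R_\alpha^{\Gamma,IC}$ of \cite{BPDKR} equals $\alpha^{-1}D_\alpha^{\alpha\Gamma}$.

As in \cite{BPDKR}, a set $\Gamma\subset C(X)$ is {\bf admissible} when it is convex and includes all constants. Taking the closure does not change $W^\Gamma$, so we always assume that admissible sets are closed. They are then invariant under adding constants, since $g+c=\lim_{s\downarrow0}[(1-s)g+s(c/s)]$. We put
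\[
H=-\Gamma,\qquad H_0=\{h\in H:\min h=0\},\qquad B=\sup_{h\in H}(\max h-\min h)\in[0,\infty].
\]
For continuous $h>0$ let
\[
M(h;P)=(Ph^\beta)^{1/\beta},\qquad J(h;P,Q)=1+\log M(h;P)-Qh .
\]
Since $\beta<1$, the power mean $M(\cdot;P)$ is concave, as well as increasing and positively homogeneous. In this notation the known dual formula reads as follows.

\begin{theorem}[{\cite[Theorem 3.4(1)]{BPDKR}}]\label{thm:source}
For admissible $\Gamma$ and $P,Q\in\PX$,
\begin{equation}\label{eq:dual}
\DG(P\|Q)=\sup_{h\in H,\ h>0}J(h;P,Q).
\end{equation}
\end{theorem}

We refine \eqref{eq:dual} by shrinking the set of test functions and by removing the singularity of the outer logarithm. Let $\ell(u)=(u^\beta-1)/\beta$ for $u>0$. Then $\ell'(u)=u^{-1/\alpha}$ and $\ell(M(h;P))=P\ell(h)$. Define $G$ on the range of $\ell$ by
\[
G(\ell(m))=m\quad(0<m\le1),\qquad G(\ell(m))=1+\log m\quad(m\ge1).
\]
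We have $G'(\ell(m))=m^{1/\alpha}\min\{1,1/m\}$. Hence, for $m\ge1$,
\begin{equation}\label{eq:G}
0<G'\le\max\{1,m^{-\beta}\}\quad\text{on }\ell((0,m]).
\end{equation}

\begin{definition}
A continuous $h>0$ is {\bf calibrated} for $(P,Q)$ if $Qh\le1$ and $Ph^{-1/\alpha}\le Ph^\beta$.
\end{definition}

\begin{theorem}[Calibrated Variational Formula]\label{thm:cal}
Let $\Gamma$ be admissible and $P,Q\in\PX$.
\begin{enumerate}
\item The supremum in \eqref{eq:dual} may be restricted to calibrated $h$. Every calibrated $h\in H$ satisfies
\[
1\le M(h;P)\le e^{\DG(P\|Q)},\qquad 1-B\le h\le1+B.
\]
\item We have
\begin{equation}\label{eq:Gdual}
\DG(P\|Q)=\sup_{h\in H,\ h>0}\{G(P\ell(h))-Qh\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $J(h)=J(h;P,Q)$ and $m=M(h;P)$.
\begin{enumerate}
\item Fix a positive $h_0\in H$. Consider the functions $sh_0+c\in H$ with $0\le s\le1$, $c\ge0$ and $(s,c)\ne(0,0)$. On this family $J\to-\infty$ as $(s,c)\to(0,0)$ or $c\to\infty$, so $J$ has a maximizer $h$, and $J(h)\ge J(h_0)$. The family contains $sh$ for $0<s\le1$ and $h+c$ for $c\ge0$. Therefore
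\[
0\le\partial_sJ(sh)|_{s=1}=1-Qh,\qquad 0\ge\partial_cJ(h+c)|_{c=0}=\frac{Ph^{-1/\alpha}}{Ph^\beta}-1,
\]
and $h$ is calibrated.

For any calibrated $h$, monotonicity of power means in the exponent gives $m^{-1/\alpha}\le Ph^{-1/\alpha}\le m^\beta$, so $m\ge1$. The other bounds follow from $\log m\le J(h)$ and $\min h\le Qh\le1\le m\le\max h$.
\item The objective in \eqref{eq:Gdual} is at least $J(h)$, with equality if $m\ge1$. If $m<1$, concavity and homogeneity give $M(h+1-m;P)\ge1$. Hence $J(h+1-m)\ge m-Qh=G(P\ell(h))-Qh$.\qedhere
\end{enumerate}
\end{proof}

\section{Two-sided dual formulation and stability of the $\Gamma$-R\'enyi divergences}
We now allow a second function space to act on the first argument.

\begin{definition}
For admissible $\Phi,\Gamma\subset C(X)$, the {\bf two-sided $(\Phi,\Gamma)$-R\'enyi divergence} is
\begin{equation}\label{eq:two}
\DD(P\|Q)\coloneqq\inf_{\mu,\eta\in\PX}\{W^\Phi(P,\mu)+D_\alpha(\mu\|\eta)+W^\Gamma(Q,\eta)\}.
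\end{equation}
\end{definition}
The choice $\Phi=C(X)$ forces $\mu=P$ and returns $\DG$. To measure perturbations of $P$ in that case we use the truncated class
\[
\widehat\Gamma=\{\max(g,c):g\in\Gamma,\ c\in\mathbb R\}.
\]
For the Wasserstein, total variation and Dudley classes considered in \cite{BPDKR} one has $\widehat\Gamma=\Gamma$.

\begin{theorem}\label{thm:main}
Let $\Phi,\Gamma$ be admissible and $P,Q,P',Q'\in\PX$. Then:
\begin{enumerate}
\item For $m>0$ put
\[
V(m)=1+\log m+\sup\{Pf-Qh:\ f\in\Phi,\ h\in H,\ h>0,\ f\le\ell(h/m)\}.
\]
We have
\begin{equation}\label{eq:twodual}
\DD(P\|Q)=\begin{cases}\sup_{m>0}V(m),&0<\alpha<1,\\ \inf_{m>0}V(m),&\alpha>1.\end{cases}
\end{equation}
\item The infimum in \eqref{eq:two} is attained, $\DD$ is lower semicontinuous, and
\[
0\le\DD(P\|Q)\le\min\{D_\alpha(P\|Q),W^\Phi(P,Q),W^\Gamma(Q,P)\}.
\]
If $W^\Phi$ and $W^\Gamma$ vanish only on the diagonal, then so does $\DD$.
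\item $\DD(P\|Q)\le\DD(P'\|Q')+W^\Phi(P,P')+W^\Gamma(Q,Q')$.
\item Let $K=1$ if $\alpha>1$, and $K=\min\{1+B,e^{\DG(P\|Q)}\}^{1/\alpha-1}$ if $\alpha<1$. If $K<\infty$, then
\begin{equation}\label{eq:holder}
\DG(P\|Q)\le\DG(P'\|Q')+2\big(K\,W^{\widehat\Gamma}(P',P)\big)^{\alpha/(\alpha+1)}+W^\Gamma(Q,Q').
\end{equation}
\item If $B<1$, the middle term on the right of \eqref{eq:holder} may be replaced by $K(1-B)^{-1/\alpha}W^{\widehat\Gamma}(P',P)$.
\item If $B<\infty$ and $D=\DG(P\|Q)$, then $W^\Gamma(Q,P)\le D+B\sqrt{D/(2\min\{\alpha,1\})}$.
\item $\DG$ is finite and continuous on $\PX\times\PX$ if and only if $H_0$ is compact in $C(X)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts 1 and 4 are the main assertions. Section \ref{sec:examples} shows that the outer infimum in part 1 cannot be dispensed with, that the exponent in part 4 is optimal, and that Lipschitz stability can fail for every $B>1$.
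\end{remark}

\begin{proof}
\begin{enumerate}
\item We use the following minimax theorem \cite[Chapter 6, Section 2]{AE}. Let $F(x,y)$ be a real function on a product of convex sets, convex and lower semicontinuous in $x$ and concave in $y$. If $F(\cdot,y_0)$ has compact sublevel sets for some $y_0$, then $\inf_x\sup_yF=\sup_y\inf_xF$.

Let $f\in\Phi$, $0<h\in H$, $\mu\in\PX$ and $\lambda=m^{-\beta}\in(0,\infty)$. Define
\begin{align*}
\mathcal L&=1+(P-\mu)f-Qh+\log m+\mu\ell(h/m)\\
&=1+(P-\mu)f-Qh+\beta^{-1}(\lambda\,\mu h^\beta-1-\log\lambda).
\end{align*}
This is affine and continuous in $\mu$, and concave in $(f,h)$. Minimizing $\mu[\ell(h/m)-f]$ over $\mu$ gives $c=\min_X[\ell(h/m)-f]$, the largest constant with $f+c\le\ell(h/m)$. Since $f+c\in\Phi$,
\begin{equation}\label{eq:V}
V(m)=\sup_{f,h}\inf_\mu\mathcal L .
\end{equation}
At its only critical point in $\lambda$, $\mathcal L$ equals $\mathcal L_0=(P-\mu)f+J(h;\mu,Q)$. By Theorem \ref{thm:source},
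\[
\DD(P\|Q)=\inf_\mu\{W^\Phi(P,\mu)+\DG(\mu\|Q)\}=\inf_\mu\sup_{f,h}\mathcal L_0 .
\]

If $\alpha>1$, then $\mathcal L$ is convex in $\lambda$ with compact sublevel sets, and $\mathcal L_0=\inf_\lambda\mathcal L$. We apply the minimax theorem first in $\lambda$ and then on the compact set $\PX$:
\[
\inf_\mu\sup_{f,h}\inf_\lambda\mathcal L=\inf_\lambda\inf_\mu\sup_{f,h}\mathcal L=\inf_\lambda\sup_{f,h}\inf_\mu\mathcal L .
\]
If $\alpha<1$, then $\mathcal L$ is concave in $\lambda$, and $\mathcal L_0=\sup_\lambda\mathcal L$. Moreover $\mathcal L_0$ is convex and continuous in $\mu$, and it is concave in $(f,h)$ because $M(\cdot;\mu)$ is concave. Two applications of the minimax theorem on $\PX$ give
\[
\inf_\mu\sup_{f,h}\mathcal L_0=\sup_{f,h}\inf_\mu\sup_\lambda\mathcal L=\sup_\lambda\sup_{f,h}\inf_\mu\mathcal L .
\]
In both cases \eqref{eq:V} yields \eqref{eq:twodual}.

\item The objective in \eqref{eq:two} is a sum of three nonnegative lower semicontinuous functions on the compact space $\PX^4$; see \cite{vEH} for the middle one. This gives attainment and lower semicontinuity. The upper bounds come from $(\mu,\eta)=(P,Q)$, $(Q,Q)$ and $(P,P)$. If the minimum is zero then all three terms vanish, so $P=\mu=\eta=Q$.

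\item Apply the triangle inequalities for $W^\Phi$ and $W^\Gamma$ in \eqref{eq:two}.

\item By part 3 we may take $Q'=Q$. We may also assume that
\[
\delta\coloneqq W^{\widehat\Gamma}(P',P)=\sup_{h\in H,\ t\in\mathbb R}(P-P')\min(h,t)
\]
is finite. On any interval $[u_0,u_1]\subset(0,\infty)$, differentiation verifies the identity
\[
\ell(u)=\text{const}+\ell'(u_1)\min(u,u_1)+\int_{u_0}^{u_1}\min(u,t)\,|\ell''(t)|\,dt .
\]
The weights on the right are nonnegative and have total $\ell'(u_0)$. Let $h\in H$ be calibrated for $(P,Q)$ and let $\epsilon\ge0$. Applying the identity on the range of $h+\epsilon$, we get
\[
P'\ell(h+\epsilon)\ge P\ell(h+\epsilon)-(\min h+\epsilon)^{-1/\alpha}\delta\ge P\ell(h)-(\min h+\epsilon)^{-1/\alpha}\delta .
\]
By \eqref{eq:G} and Theorem \ref{thm:cal}, $G$ is increasing and is $K$-Lipschitz to the left of $P\ell(h)$. Using $h+\epsilon$ in \eqref{eq:Gdual} therefore gives
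\begin{equation}\label{eq:shift}
\DG(P'\|Q)\ge J(h;P,Q)-\epsilon-K(\min h+\epsilon)^{-1/\alpha}\delta .
\end{equation}
Choose $\epsilon=(K\delta)^{\alpha/(\alpha+1)}$ and take the supremum over calibrated $h$.

\item Take $\epsilon=0$ in \eqref{eq:shift} and use $\min h\ge1-B$.

\item Let $\eta$ attain \eqref{eq:def}. Then $W^\Gamma(Q,P)\le W^\Gamma(Q,\eta)+B\,\mathrm{TV}(\eta,P)$, where $\mathrm{TV}$ takes values in $[0,1]$. Now use $W^\Gamma(Q,\eta)\le D$ and the Pinsker inequality $2\min\{\alpha,1\}\mathrm{TV}(\eta,P)^2\le D_\alpha(P\|\eta)\le D$ from \cite{vEH}.

\item Suppose $H_0$ is compact. Then $\DG\le B<\infty$, and the set $\{\min(h,t):h\in H_0,\ 0\le t\le B\}$ is compact. Weak convergence is uniform on compact subsets of $C(X)$, so \eqref{eq:holder}, used in both directions, gives continuity.

Conversely, a finite continuous $\DG$ is bounded and uniformly continuous. If $h\in H_0$, $h(y)=0$ and $h(x)>0$, then testing \eqref{eq:dual} with $h+\epsilon$ and letting $\epsilon\downarrow0$ gives $\DG(\delta_x\|\delta_y)\ge1+\log h(x)$. Thus $B<\infty$. Also $\DG(\delta_x\|\delta_y)\to0$ uniformly as $\rho(x,y)\to0$, so $H$ is equicontinuous by part 6. The Arzel\`a--Ascoli theorem completes the proof.\qedhere
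\end{enumerate}
\end{proof}

\section{Estimation rates, effective dimension, and minimax lower bounds}\label{sec:rates}
Let $P_n$ and $Q_n$ be the empirical measures of independent samples of size $n$ from $P$ and $Q$. We now study the stability of \eqref{eq:dual} when $(P,Q)$ is replaced by $(P_n,Q_n)$. Write $\mathcal N(\mathcal F,u)$ for the number of supremum-norm balls of radius $u$ needed to cover $\mathcal F$.

\begin{definition}
An admissible $\Gamma$ has {\bf entropy exponent} $p>0$, with constant $A$, if $B\le A$ and $\log\mathcal N(H_0,u)\le Au^{-p}$ for $0<u\le1$. We then set
\[
q=p+1/\alpha,\qquad r_n=n^{-1/\max\{2,q\}} .
\]
\end{definition}

The benchmark is the IPM rate $s_n$, equal to $n^{-1/\max\{2,p\}}$ if $p\ne2$ and to $n^{-1/2}\log(2n)$ if $p=2$. For a uniformly bounded class with $\log\mathcal N(\mathcal F,u)\le Cu^{-p}$, symmetrization and the truncated Dudley integral \cite{vLB} give
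\begin{equation}\label{eq:dudley}
\E\sup_{f\in\mathcal F}|P_nf-Pf|\le C\inf_{0<t\le1}\Big\{t+n^{-1/2}\Big(1+\int_t^1u^{-p/2}du\Big)\Big\}\le Cs_n .
\end{equation}
Combining \eqref{eq:holder} with \eqref{eq:dudley} bounds the estimation error by $Cs_n^{\alpha/(\alpha+1)}$. The true rate is faster. The next two theorems are proved in Section \ref{sec:proofs}.

\begin{theorem}[Empirical Dual Formula]\label{thm:upper}
If $\Gamma$ has entropy exponent $p$ with constant $A$, then for all $n\ge1$
\[
\sup_{P,Q\in\PX}\E\big|\DG(P_n\|Q_n)-\DG(P\|Q)\big|\le C(\alpha,p,A)\,r_n .
\]
\end{theorem}

For the lower bounds, let
\[
\mathfrak M_n(\Gamma)=\inf_{\widehat D}\sup_{P,Q}\E|\widehat D-\DG(P\|Q)|,
\]
where $\widehat D$ ranges over all estimators based on the two samples. Call $X$ {\bf $p$-regular} if it carries a measure that gives each ball of radius $t\le\operatorname{diam}X$ a mass between $ct^p$ and $Ct^p$. The cube $[0,1]^d$ is $d$-regular.

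\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $p>0$.
\begin{enumerate}
\item There are $A,c>0$, depending only on $\alpha$ and $p$, with the following property. For every large $n$ there are a finite $X$ and a class $\Gamma$ with entropy exponent $p$ and constant $A$ such that $\mathfrak M_n(\Gamma)\ge c\,r_n$.
\item Let $X$ be $p$-regular with $\operatorname{diam}X>1$, and let $\Gamma=\Lip^1(X)$. Then $\Gamma$ has entropy exponent $p$, and there is $c>0$ such that, for all large $n$,
\[
\sup_{P,Q}\E\big|\DG(P_n\|Q_n)-\DG(P\|Q)\big|\ge c\,r_n .
\]
\item In the setting of part 2, $\mathfrak M_n(\Gamma)\ge c\max\{n^{-1/2},(n\log n)^{-1/q}\}$ for all large $n$.
\end{enumerate}
\end{theorem}

The extra term $1/\alpha$ in the exponent can be avoided by changing the regularization. For $\alpha>1$ it affects only the bias.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item If $\Phi$ and $\Gamma$ have entropy exponent $p$, then $\E|\DD(P_n\|Q_n)-\DD(P\|Q)|\le Cs_n$.
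\item If $\Gamma$ has entropy exponent $p$ and $B<1$, then $\E|\DG(P_n\|Q_n)-\DG(P\|Q)|\le Cs_n$.
\item If $\alpha>1$ and $\Gamma$ is admissible with $B<\infty$, then $\operatorname{Var}\DG(P_n\|Q_n)\le(\beta^{-2}B^{2\beta}+B^2)/(4n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two claims follow from parts 3 and 5 of Theorem \ref{thm:main} and from \eqref{eq:dudley}. Truncation adds only $O(\log(2/u))$ to the entropy. For the third, $G$ is $1$-Lipschitz and $\ell(h)$ has oscillation at most $B^\beta/\beta$. By \eqref{eq:Gdual}, changing one observation from $P$ changes the estimator by at most $B^\beta/(\beta n)$, and changing one from $Q$ changes it by at most $B/n$. The variance is at most one quarter of the sum of the squares of these $2n$ bounds \cite[Corollary 3.2]{BLM}.
\end{proof}

\begin{remark}
For the divergence $R_\alpha^{\Gamma,IC}$ of \cite{BPDKR} with $L$-Lipschitz test functions on $[0,1]^d$, the relevant value of $B$ is $\alpha L\sqrt d$. The empirical estimator attains the Wasserstein rate if $\alpha L\sqrt d<1$. Its worst-case error is of exact order $n^{-1/\max\{2,d+1/\alpha\}}$ if $\alpha L\sqrt d>1$. We do not settle the boundary case $B=1$. For the Lipschitz class with $q>2$, a factor $(\log n)^{1/q}$ also remains between our upper and lower bounds on $\mathfrak M_n$.
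\end{remark}

\section{Explicit examples and counterexamples}\label{sec:examples}
We begin with a family of measures for which $\DG$ can be computed almost exactly. It underlies the lower bounds for Lipschitz test functions.

\medskip
{\bf Nearby pairs of small mass:}
Let $\Gamma=\Lip^1(X)$, $a\in(0,1)$, $T\ge1$ and $0<\gamma\le T^{-\alpha}$. Suppose that the points $o,x_1,y_1,\dots,x_N,y_N$ satisfy
\begin{equation}\label{eq:config}
\gamma_i\coloneqq\rho(x_i,y_i)\in(0,\gamma],\qquad \rho(o,\{x_i,y_i\})\ge1/a,\qquad \rho(\{x_i,y_i\},\{x_j,y_j\})\ge T^\alpha\gamma\quad(i\ne j).
\end{equation}
For $v\in[0,\infty)^N$ put $w_i=\frac{1-a}{aN}(a\gamma_i)^{1/\alpha}v_i$ and $w=\sum_iw_i$, and define
\[
P_v=\frac{\delta_o+\sum_iw_i\delta_{x_i}}{1+w},\qquad Q=a\delta_o+\frac{1-a}N\sum_i\delta_{y_i},
\]
\[
\mathcal E(v)=\DG(P_v\|Q)+\log a+\beta^{-1}\log(1+w).
\]
Write $\langle z\rangle=\frac{1-a}N\sum_i\gamma_iz_i$, with operations on vectors taken coordinatewise. We claim that, for every $u\in[1,T]^N$,
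\begin{equation}\label{eq:pairs}
\frac{\log(1+\langle vu^{\alpha-1}\rangle)}{\beta}-\langle u^\alpha-1\rangle\ \le\ \mathcal E(v)\ \le\ \frac{\log(1+\langle(v\wedge1)(v\vee1)^\alpha\rangle)}{\alpha-1}+\langle v\wedge1\rangle .
\end{equation}

For the upper bound, obtain $\eta$ from $Q$ by moving mass $\frac{1-a}N(v_i\wedge1)$ from $y_i$ to $x_i$. Then $W^\Gamma(Q,\eta)\le\langle v\wedge1\rangle$ and
\[
\int(dP_v)^\alpha(d\eta)^{1-\alpha}=a^{1-\alpha}(1+w)^{-\alpha}\big(1+\langle(v\wedge1)(v\vee1)^\alpha\rangle\big).
\]
For the lower bound, set $h(o)=1/a$, $h(x_i)=\gamma_iu_i^\alpha$ and $h(y_i)=\gamma_i(u_i^\alpha-1)$. By \eqref{eq:config} this function is $1$-Lipschitz, so it has a nonnegative $1$-Lipschitz extension to $X$. It is positive on the support of $P_v$, and
\[
P_v(ah)^\beta=\frac{1+\langle vu^{\alpha-1}\rangle}{1+w},\qquad Qh=1+\langle u^\alpha-1\rangle .
\]
Testing \eqref{eq:dual} with $h+\epsilon$ and letting $\epsilon\downarrow0$ proves the claim.

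\medskip
{\bf Optimality of the H\"older exponent:}
Let $X=[0,b]$ with $b>1$ and $\Gamma=\Lip^1(X)$, so that $B=b$. Fix $a\in(1/b,1)$. For small $\gamma$ take $N=T=v=1$, $o=b$, $x_1=\gamma$ and $y_1=0$. Let $P=P_v$ and $P'=(\delta_b+w\delta_0)/(1+w)$. Then
\[
\DG(P'\|Q)\le D_\alpha(P'\|Q)=-\log a-\beta^{-1}\log(1+w)+\frac{\log(1+(1-a)\gamma)}{\alpha-1}.
\]
Since $\beta^{-1}-(\alpha-1)^{-1}=1$, the lower bound in \eqref{eq:pairs} gives
\[
\DG(P\|Q)-\DG(P'\|Q)\ge\log(1+(1-a)\gamma),\qquad\text{while}\qquad W^{\widehat\Gamma}(P',P)\le w\gamma=C\gamma^{1+1/\alpha}.
\]
Letting $\gamma\to0$ shows that no exponent larger than $\alpha/(\alpha+1)$ is possible in \eqref{eq:holder}, even for a fixed $Q$.

\medskip
{\bf Two-sided convexity counterexample:}
Let $\alpha>1$, $X=\{0,1\}$, $\Gamma=C(X)$ and $\Phi=\{f:|f(0)-f(1)|\le c\}$. With $Q_s=(1-s)\delta_0+s\delta_1$, put
\[
F(s)=\DD(\delta_1\|Q_s)=\min_{0\le u\le1}\{c(1-u)+D_\alpha(Q_u\|Q_s)\}.
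\]
Then $F\le c$, $F(0)=c$ and $F(e^{-c/2})\le c/2$. Suppose $F$ is convex. For small $s>0$ a minimizer $u$ then satisfies $c-cu\le F(s)\le c-\frac c2e^{c/2}s$, so $u/s\ge e^{c/2}/2$. On the other hand $D_\alpha(Q_u\|Q_s)\le cu$, which implies
\[
u^\alpha s^{1-\alpha}\le e^{(\alpha-1)cu}-(1-u)^\alpha .
\]
As $s\to0$ this forces $u\to0$, and division by $u$ gives $\limsup(u/s)^{\alpha-1}\le(\alpha-1)c+\alpha$. For large $c$ the two bounds on $u/s$ are incompatible.

Thus $\DD(P\|\cdot)$ need not be convex when $\alpha>1$. In particular it cannot in general be written, as in \eqref{eq:dual}, as a supremum of functionals affine in $Q$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:upper}}
Constants in this proof depend only on $\alpha$, $p$ and $A$. By Theorem \ref{thm:main}(3) and \eqref{eq:dudley}, replacing $Q_n$ by $Q$ costs at most $Cs_n\le Cr_n$ in expectation. If $q<2$ we may increase $p$ until $q=2$, which does not change $r_n$. We therefore assume $q\ge2$ and write
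\[
\tau=n^{-1/q},\qquad D=\DG(P\|Q),\qquad D_n=\DG(P_n\|Q),\qquad J=J(\cdot;P,Q),\qquad J_n=J(\cdot;P_n,Q).
\]
We must show that $\E|D_n-D|\le C\tau$.

Let $R=(2+B)^2$ and $t_j=R2^{-j}$ for $0\le j\le j_*$, where $\tau/2<t_{j_*}\le\tau$. Because $q\ge2$,
\begin{equation}\label{eq:scales}
n^{-1/2}t_j^{1-q/2}\le C\tau,\qquad n^{-1}t_j^{1-q}\le C\tau^2/t_j .
\end{equation}

\medskip
{\bf Step 1: a reference test function.}
The set $H_0$ is compact and $J(h)\le1+\log(\min h+B)-\min h$. Hence $J$ has a maximizer $h_*$ on $\{h\in H:h\ge\tau\}$. From $J(h+\tau)\ge J(h)-\tau$ and $J(1)=0$ we get
\[
\max\{0,D-\tau\}\le J(h_*)\le D.
\]
Put $m_*=M(h_*;P)$, $\nu=h_*^{-1/\alpha}P$ and $\eta=m_*^{-\beta}\nu$, so that $\eta h_*=1$. Differentiating $J$ along segments that start at $h_*$ gives
\begin{equation}\label{eq:foc}
\eta(h-h_*)\le Q(h-h_*)\qquad(h\in H,\ h\ge\tau).
\end{equation}
The choice $h=h_*+1$ gives $\eta(X)\le1$, and hence $m_*\ge1$ as in the proof of Theorem \ref{thm:cal}. The choice $h=1$ gives $Qh_*\le2$. Consequently
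\[
h_*\le2+B,\qquad 1\le m_*\le2+B,\qquad \nu(X)=Ph_*^{-1/\alpha}\le C .
\]

\medskip
{\bf Step 2: the lower deviation.}
Let $Y=|(P_n-P)\ell(h_*)|$. Decompose
\[
\ell(h_*)=\ell(h_*+R)-\sum_{j=1}^{j_*}g_j-g,
\]
where $g_j=\ell(h_*+2t_j)-\ell(h_*+t_j)$ and $g=\ell(h_*+t_{j_*})-\ell(h_*)$. The first term is bounded, so it contributes at most $Cn^{-1/2}\le C\tau$ to $\E Y$. Since $0\le g\le\tau h_*^{-1/\alpha}$, the last term contributes at most $2\tau\nu(X)$. Finally
\[
Pg_j^2\le t_j^2P(h_*+t_j)^{-2/\alpha}\le t_j^{2-1/\alpha}\nu(X),
\]
so \eqref{eq:scales} gives $\E|(P_n-P)g_j|\le C\tau t_j^{p/2}$. Summing over $j$, we obtain $\E Y\le C\tau$.

By \eqref{eq:Gdual} and \eqref{eq:G},
\begin{equation}\label{eq:lowdev}
D_n\ge G(P_n\ell(h_*))-Qh_*\ge J(h_*)-CY\ge D-\tau-CY .
\end{equation}

\medskip
{\bf Step 3: reduction of the upper deviation.}
Define
\[
Z(k)=P_n[\ell(k)-\ell(h_*)]-\nu(k-h_*),\qquad \mathcal K=\{k\in RH:\ h_*/2\le k\le R\}.
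\]
The functional $Z$ is concave and $Z(h_*)=0$, so $Z^*\coloneqq\sup_{\mathcal K}Z\ge0$. We claim that
\begin{equation}\label{eq:updev}
D_n\le D+\tau+C(Z^*+Y).
\end{equation}

Let $h_0\in H$ be calibrated for $(P_n,Q)$. Put $h=h_0+\tau$, $m=M(h;P_n)$ and $k'=(m_*/m)h$. By Theorem \ref{thm:cal}, $m\ge1$ and $h\le2+B$. Hence $(k'+h_*)/2\in\mathcal K$, and concavity gives $Z(k')\le2Z^*$. By \eqref{eq:foc} and the inequality $1-x\le-\log x$,
\[
y\coloneqq J_n(h)-J(h_*)\le\log(m/m_*)+1-\eta h\le-\log\eta k' .
\]
The normalization of $k'$ means that $P_n\ell(k')=\ell(m_*)=P\ell(h_*)$. Therefore
\[
1-e^{-y}\le1-\eta k'=m_*^{-\beta}\nu(h_*-k')\le m_*^{-\beta}(Z(k')+Y)\le C(Z^*+Y).
\]
Also $y\le D_n\le B$, and $y\le(1+B)(1-e^{-y})$ on $[0,B]$. Thus $y\le C(Z^*+Y)$. Since $J_n(h_0)\le J_n(h)+\tau$, taking the supremum over $h_0$ proves \eqref{eq:updev}.

\medskip
{\bf Step 4: chaining.}
It remains to prove that $\E Z^*\le C\tau$. For $k\in\mathcal K$ let $\Delta(k)=\nu(k-h_*)-P[\ell(k)-\ell(h_*)]$, so that
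\begin{equation}\label{eq:offset}
Z(k)=(P_n-P)[\ell(k)-\ell(h_*)]-\Delta(k).
\end{equation}
With $u=k/h_*-1$ we have $\Delta(k)=P[h_*^\beta(u-\ell(1+u))]$. The strictly convex function $u-\ell(1+u)$ is asymptotic to $u^2/(2\alpha)$ at $0$ and to $u$ at $\infty$. It is therefore at least $cu^2/(1+|u|)$ for all $u>-1$. Setting
\[
E_j=\{|k-h_*|>t_j\},\qquad \chi_j=\frac{t_j}{h_*+t_j},
\]
we deduce that
\begin{equation}\label{eq:curv}
\Delta(k)\ge c\,t_j\,\nu(\chi_j1_{E_j}).
\end{equation}

Every $k\in\mathcal K$ lies in $RH_0+[0,R]$. So there is a deterministic net with at most $\exp(Ct_j^{-p})$ elements which contains, for each $k$, a function $\pi_jk$ with $\|k-\pi_jk\|_\infty\le t_j$. Define pointwise
\[
k_j=4t_j+\begin{cases}h_*,&|\pi_jk-h_*|\le2t_j,\\ \pi_jk,&\text{otherwise},\end{cases}\qquad d_j=\ell(k_j)-\ell(h_*+4t_j).
\]
Then $k+t_j\le k_j\le k+7t_j$, and $d_j=0$ outside $E_j$. In particular $d_0=0$.

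For $1\le j\le j_*$ the increment $f_j=d_j-d_{j-1}$ ranges over at most $\exp(Ct_j^{-p})$ functions. Both $k_j$ and $k_{j-1}$ are at least $(h_*+t_j)/2$, and they differ by at most $13t_j$. Since $E_{j-1}\subset E_j$, it follows that
\[
|f_j|\le Ct_j(h_*+t_j)^{-1/\alpha}1_{E_j}\le Ct_j^{1-1/\alpha}.
\]
Let $\theta=\min\{1,1/\alpha\}$. By H\"older's inequality, the bound $\nu(X)\le C$ and \eqref{eq:curv},
\[
Pf_j^2\le Ct_j^{2-1/\alpha}\,\nu(\chi_j^{1/\alpha}1_{E_j})\le Ct_j^{2-1/\alpha}\,\big(\nu(\chi_j1_{E_j})\big)^\theta\le Ct_j^{2-1/\alpha}\big(\Delta(k)/t_j\big)^\theta .
\]

For a fixed bounded $f$, Bernstein's inequality \cite{BLM} states that
\[
|(P_n-P)f|\le\sqrt{2zPf^2/n}+2z\|f\|_\infty/n
\]
with probability at least $1-2e^{-z}$. Given $x\ge1$, apply it to every possible $f_j$ with $z=C'xt_j^{-p}$. The numbers $t_j^{-p}$ grow geometrically in $j$, so for large $C'$ the total failure probability is at most $e^{-x}$. Outside the failure event, \eqref{eq:scales} gives, for all $k\in\mathcal K$ at once,
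\begin{align*}
|(P_n-P)d_{j_*}|&\le C\sum_{j=1}^{j_*}\Big[\sqrt x\,\tau\big(\Delta(k)/t_j\big)^{\theta/2}+x\tau^2/t_j\Big]\\
&\le C\sqrt x\,\tau\big(\Delta(k)/\tau\big)^{\theta/2}+Cx\tau\ \le\ \Delta(k)+Cx\tau .
\end{align*}
The last step uses $s^{\theta/2}\le1+\sqrt s$ and the arithmetic-geometric mean inequality.

Since $k\ge h_*/2$, we also have $|\ell(k)-\ell(h_*)-d_{j_*}|\le C\tau h_*^{-1/\alpha}$. Inserting both bounds in \eqref{eq:offset} shows that
\[
Z^*\le C\tau\big(x+P_nh_*^{-1/\alpha}\big)
\]
with probability at least $1-e^{-x}$. As $\E P_nh_*^{-1/\alpha}=\nu(X)\le C$, integration over $x$ gives $\E Z^*\le C\tau$. Together with \eqref{eq:lowdev} and \eqref{eq:updev}, this proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use the standard reduction to two fuzzy hypotheses \cite[Section 2.7.4]{Tsy}. Fix $Q$, and take two priors on $P$ whose induced laws for the sample are at total variation distance at most $\epsilon_1$. Suppose that under each prior $\DG(P\|Q)$ lies in a given interval with probability at least $1-\epsilon_2$, and that the two intervals are at distance $2s$. Thresholding an estimator halfway between them gives a test, and so
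\begin{equation}\label{eq:fuzzy}
\mathfrak M_n(\Gamma)\ge s(1-\epsilon_1-2\epsilon_2)/2 .
\end{equation}

\medskip
{\bf The parametric bound.}
Let $\Gamma=\Lip^1(X)$ and take $o\ne z$ in $X$. Put $P^t=(1-t)\delta_o+t\delta_z$, $Q=P^{1/2}$ and $F(t)=\DG(P^t\|Q)$. By Theorem \ref{thm:main}, $F(1/2)=0<F(1/4)$. Divide $[1/4,1/2]$ into $\lceil\sqrt n\rceil$ equal intervals. The endpoints $t,t'$ of one of them satisfy $|F(t)-F(t')|\ge cn^{-1/2}$.

The KL divergence between $P^t$ and $P^{t'}$ is at most $\frac{16}3(t-t')^2\le\frac1{3n}$. By Pinsker's inequality, \eqref{eq:fuzzy} applies with $\epsilon_1=1/2$ and $\epsilon_2=0$, and gives $\mathfrak M_n(\Gamma)\ge cn^{-1/2}$. This proves all three lower bounds when $q\le2$, with a two-point space in part 1. In the remaining lower bounds we assume $q>2$.

\medskip
{\bf Proof of part 1.}
Let $X=\{o,1,\dots,N\}$ with $N$ even, and put $\gamma=N^{-1/p}$ and $w=\gamma^{1/\alpha}$. Let $\Xi$ be the set of $\xi\in\{-1,1\}^N$ with $\xi_{2i}=-\xi_{2i-1}$ for all $i$. For $\xi\in\Xi\cup\{0\}$ define
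\[
\pi_\xi=\frac1N\sum_i(1+\xi_i)\delta_i,\qquad P_\xi=\frac{\delta_o+w\pi_\xi}{1+w},\qquad \eta_\xi=\frac{\delta_o+\pi_\xi}2,\qquad Q=\eta_0 .
\]
Set $c_0=(2^{\alpha-1}-1)/(\alpha-1)>0$, $\epsilon=2^{-\alpha}c_0$ and $I=\lceil e^{\epsilon^2N/8}\rceil$. Let $N$ be the least even integer with $nw\le\epsilon^2N/16$. Since $N/w=\gamma^{-q}$, we have $\gamma\asymp n^{-1/q}$.

The density $F_\xi=dP_\xi^{\otimes n}/dP_0^{\otimes n}$ has squared norm $(1+\frac w{1+w})^n\le e^{nw}$ in $L^2(P_0^{\otimes n})$. If $\zeta^1,\dots,\zeta^I$ are independent and uniform on $\Xi$, then
\[
\E\Big\|\frac1I\sum_lF_{\zeta^l}-\frac1{|\Xi|}\sum_{\xi\in\Xi}F_\xi\Big\|_2^2\le\frac{e^{nw}}I\le e^{-\epsilon^2N/16}.
\]
Fix a list $\zeta^1,\dots,\zeta^I$ for which the squared norm is at most this bound. The uniform priors on the list and on $\Xi$ then induce sample laws at total variation distance $o(1)$.

Define $h_\xi(o)=2$ and $h_\xi(i)=2^\alpha\gamma(1+\xi_i)$, and let
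\[
-\Gamma=H=\operatorname{conv}\{0,h_{\zeta^1},\dots,h_{\zeta^I}\}+\mathbb R .
\]
Then $H_0\subset[0,2]\times[0,2^{\alpha+1}\gamma]^N$, so $B\le2^{\alpha+1}$. Using $\log\lceil y\rceil\le Cy^p$ and $N\gamma^p=1$, we get
\[
\log\mathcal N(H_0,u)\le\log\lceil1/u\rceil+N\log\lceil2^\alpha\gamma/u\rceil\le Au^{-p},
\]
with $A$ independent of $n$.

Put $b=\log2-\beta^{-1}\log(1+w)$. If $\xi$ is in the list, test \eqref{eq:dual} with $h_\xi$ plus a constant that decreases to zero. This gives
\[
\DG(P_\xi\|Q)\ge b+\beta^{-1}\log(1+2^{\alpha-1}\gamma)-2^{\alpha-1}\gamma=b+\frac\gamma{\alpha-1}+c_0\gamma+O(\gamma^2).
\]
If $\xi$ is uniform on $\Xi$, Hoeffding's inequality shows that $\max_l\xi\cdot\zeta^l\le\epsilon N$ with probability at least $1-Ie^{-\epsilon^2N/4}=1-o(1)$. On that event
\[
W^\Gamma(Q,\eta_\xi)=2^{\alpha-1}\gamma\max_l(\xi\cdot\zeta^l)_+/N\le c_0\gamma/2,
\]
and hence
\[
\DG(P_\xi\|Q)\le D_\alpha(P_\xi\|\eta_\xi)+\frac{c_0\gamma}2=b+\frac\gamma{\alpha-1}+\frac{c_0\gamma}2+O(\gamma^2).
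\]
Now \eqref{eq:fuzzy} gives $\mathfrak M_n(\Gamma)\ge c\gamma$, which proves part 1.

\medskip
{\bf Geometry of regular spaces.}
From now on $X$ and $\Gamma$ are as in part 2. A maximal $t$-separated set has at most $Ct^{-p}$ points. For each dyadic $t$, round the values of $h\in H_0$ on such a set to multiples of $t$. Given the rounded values at scale $2t$, each value at scale $t$ has a bounded number of possibilities. Summing over scales gives $\log\mathcal N(H_0,u)\le Cu^{-p}$ for every $p>0$. This is the classical argument of Kolmogorov and Tikhomirov.

Choose $o,z\in X$, $a\in(0,1)$ and $t_0>0$ with $\rho(o,z)\ge1/a+2t_0$. Given $T$ and a small $\gamma$, let $y_1,\dots,y_N$ be a maximal $(T^\alpha+2)\gamma$-separated subset of the ball of radius $t_0$ about $z$. Then $N\asymp\gamma^{-p}$, with constants that depend on $T$. Comparing the masses of concentric balls gives a fixed $\kappa>0$ and points $x_i$ with $\kappa\gamma\le\rho(x_i,y_i)\le\gamma$. These points satisfy \eqref{eq:config}, and $(1-a)\kappa\gamma\le\langle1\rangle\le\gamma$.

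\medskip
{\bf Proof of part 2.}
Take $T=2$ and $\gamma=\epsilon n^{-1/q}$, with a small fixed $\epsilon$ to be chosen. Let $P=P_v$ with $v=(1,\dots,1)$. Then $w\asymp\gamma^{1/\alpha}$, so $nw\to\infty$ and $nw/N\le C\epsilon^q$, where $C$ does not depend on $\epsilon$.

With probability tending to one, $P_n(o)>0$. In that case $P_n=P_{\hat v}$, where $\hat v$ corresponds to the weights $\hat w_i=P_n(x_i)/P_n(o)$. We record three facts.
\begin{enumerate}
\item We have $\log\frac{1+\hat w}{1+w}=\log\frac{P(o)}{P_n(o)}=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\gamma)$.
\item Let $\psi(o)=0$ and $\psi(x_i)=(a\gamma_i)^\beta$. Then $\langle\hat v\rangle=P_n\psi/P_n(o)$ and $\langle1\rangle=P\psi/P(o)$. Since $P\psi^2/(P\psi)^2\le C/w=o(n)$, Chebyshev's inequality gives $\langle\hat v\rangle=\langle1\rangle+o_{\mathbb P}(\gamma)$.
\item With probability tending to one, at most $2nw$ of the $\hat v_i$ are nonzero.
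\end{enumerate}
Apply the lower bound in \eqref{eq:pairs} to $\hat v$, with $u_i=2$ where $\hat v_i>0$ and $u_i=1$ elsewhere. Apply the upper bound to $v$. Subtracting, we find
\[
\DG(P_n\|Q)-\DG(P\|Q)\ge\frac{2^{\alpha-1}-1}\beta\langle1\rangle-C\epsilon^q\gamma-o_{\mathbb P}(\gamma).
\]
The coefficient $(2^{\alpha-1}-1)/\beta$ is positive for every $\alpha\ne1$. Replacing $Q$ by $Q_n$ in the first term changes it by $O_{\mathbb P}(s_n)=o_{\mathbb P}(\gamma)$. For small $\epsilon$ the error therefore exceeds $c\gamma$ with probability tending to one, which proves part 2.

\medskip
For part 3 we need two priors that agree on polynomials but differ on the function
\[
\phi(v)=\frac{v^\alpha-1-\alpha(v-1)}{\alpha-1}\,1_{v\ge1}.
\]
It is positive on $(1,\infty)$ and at most $Cv^{\bar\alpha}$, where $\bar\alpha=\max\{\alpha,1\}$.

\begin{lemma}\label{lem:moments}
There are $c_1,C_1>0$, depending only on $\alpha$, with the following property. For every integer $L\ge1$ there are random variables $V_0,V_1\in[0,2L^2]$ whose moments agree up to order $L$, and such that
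\[
\E V_0^{2\bar\alpha}+\E V_1^{2\bar\alpha}\le C_1,\qquad |\E\phi(V_0)-\E\phi(V_1)|\ge c_1 .
\]
\end{lemma}
\begin{proof}
Fix an integer $s>2\bar\alpha+1$ so large that $\sum_{j\ge2}\phi(2j^2)j^{-2s}\le\phi(2)/2$. Fix distinct $z_1,\dots,z_s\in(0,1)$. Let $\Pi(v)=\prod_i(v-z_i)$, and let $e_1,\dots,e_s$ be the Lagrange basis polynomials for these nodes. For $|j|\le L$ put
\[
\omega_j=(-1)^j\binom{2L}{L+j}\Big/\binom{2L}{L+1}.
\]
Then $|\omega_0|\le2$, $\omega_{\pm1}=-1$, and $|\omega_j|\le1$ for $j\ne0$. Define the signed measure
\[
\sigma=\sum_{|j|\le L}\frac{\omega_j}{\Pi(2j^2)}\Big(\delta_{2j^2}-\sum_ie_i(2j^2)\delta_{z_i}\Big).
\]

If $F$ is a polynomial of degree at most $L$, then $\widetilde F=(F-\sum_iF(z_i)e_i)/\Pi$ is a polynomial of degree less than $L$. Hence $\sigma F=\sum_j\omega_j\widetilde F(2j^2)=0$, because a finite difference of order $2L$ annihilates polynomials of degree less than $2L$.

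We have $|e_i/\Pi|(2j^2)\le C/(1+j^2)$ for all $j$, and $\Pi(2j^2)\ge j^{2s}\Pi(2)$ for $j\ne0$. Thus $\int(1+v^{2\bar\alpha})\,d|\sigma|\le C$, uniformly in $L$. Since $\phi$ vanishes on $[0,1]$,
\[
|\sigma\phi|\ge\frac2{\Pi(2)}\Big(\phi(2)-\sum_{j\ge2}\phi(2j^2)j^{-2s}\Big)\ge\frac{\phi(2)}{\Pi(2)} .
\]
The positive and negative parts of $\sigma$ have the same mass. This mass is at most $C$, and it is at least $2/\Pi(2)$ because of the atom at $2$. Normalizing the two parts gives the laws of $V_0$ and $V_1$.
\end{proof}

{\bf Proof of part 3.}
Take $V_0,V_1$ from Lemma \ref{lem:moments} with $L=\lceil\log n\rceil$. For $b\in\{0,1\}$ we have $\E[\phi(V_b)1_{V_b>T}]\le C/T$. Fix $T$, independent of $n$, so that this is at most $c_1/8$. Let $\gamma=\epsilon(n\log n)^{-1/q}$, with a small fixed $\epsilon$ to be chosen. Under prior $b$, let $P=P_v$, where $v_1,\dots,v_N$ are independent copies of $V_b$.

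We first show that the priors separate the values of the divergence. In \eqref{eq:pairs} take $u_i=v_i$ if $1\le v_i\le T$, and $u_i=1$ otherwise. Since $|\log(1+x)-x|\le x^2/2$ for $x\ge0$, the two bounds give
\[
\big|\mathcal E(v)-\langle v/\beta+\phi(v)\rangle\big|\le\langle\phi(v)1_{v>T}\rangle+C\langle v+v^\alpha\rangle^2 .
\]
Each bracket is a weighted sum of independent variables with bounded second moments. It is therefore within $O_{\mathbb P}(\gamma N^{-1/2})$ of its mean, and that mean is $O(\gamma)$. Likewise
\[
w-\E w=O_{\mathbb P}(\gamma^{1/\alpha+p/2})=o_{\mathbb P}(\gamma),
\]
because $1/\alpha+p/2>q/2>1$. So under prior $b$, with probability tending to one, $\DG(P_v\|Q)$ is within $c_1\langle1\rangle/4$ of
\[
-\log a-\beta^{-1}\log(1+\E w)+\langle1\rangle\big(\E V_b/\beta+\E\phi(V_b)\big).
\]
The means $\E w$ and $\E V_b$ do not depend on $b$. Hence these two numbers differ by at least $c_1\langle1\rangle$.

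Next we show that the sample laws are close. Given $v$, place independent Poisson numbers of points at $o$ and at the $x_i$, with means $2n$ and $2nw_i$. Order the points at random and keep the first $n$. This succeeds with probability $1-o(1)$, uniformly in $v$, and on success it produces a sample from $P_v^{\otimes n}$. It therefore suffices to compare the laws of the Poisson counts, which are independent under each prior.

The count at $x_i$ is Poisson with random mean $\lambda_iV_b$, where $\lambda_i\le Cn\gamma^q=C\epsilon^q/\log n$. All these means are at most $\Lambda=2L^2\max_i\lambda_i\le C\epsilon^qL$. Choose $\epsilon$ so that $2\Lambda\le e^{-3}L$. Expand the Poisson probabilities as
\[
\frac{e^{-t}t^j}{j!}=\sum_{j'\ge0}\frac{(-1)^{j'}t^{j+j'}}{j!\,j'!}.
\]
The terms with $j+j'\le L$ have the same expectation under both priors. So the two laws of the count at $x_i$ are at total variation distance at most
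\[
\sum_{l>L}\frac{(2\Lambda)^l}{l!}\le\sum_{l>L}\Big(\frac{2e\Lambda}l\Big)^l\le\sum_{l>L}e^{-2l}\le n^{-2}.
\]
Since $p<q$ we have $N=o(n)$, and the joint laws are at distance $o(1)$. Now \eqref{eq:fuzzy} gives $\mathfrak M_n(\Gamma)\ge c\gamma$, which proves part 3.\qed

\end{document}
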